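# Wolfe's Original Reduced Gradient Direction with Largest-Variable Bases: Stable Jamming and Undecidable Convergence on Linear Programs

Claude

*Autonomous unpublished manuscript*

In this paper, we study reduced gradient and reduced Jacobian methods when the largest variables are made basic at every iteration (Wolfe's criterion). With Wolfe's original direction, we prove that the method converges to a nonoptimal point, whatever the steplengths, on a nonempty open set of nondegenerate linear programs and starting points. With the same direction and exact line search, we construct one linear program for which it is undecidable whether a given rational starting point leads to an optimum, and whether the number of basis changes is finite. Finally, under the same basis rule, we show that the FC-RJM variant of El Maghri and Elboulqe can generate a bounded divergent sequence for two $C^1$ pseudoconvex criteria.

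**Keywords:** reduced gradient method; reduced Jacobian method; linear programming; multicriteria optimization; jamming; undecidability

**AMS Subject Classification:** 90C05; 90C29; 90C52; 03D35

## 1 Introduction

A natural way to minimize one or several criteria under linear constraints is to eliminate the basic variables and to move the others along a descent direction. Such a method involves three choices: the direction, the steplength and the basis. The last one is usually regarded as a safeguard against degeneracy. In particular, a standard recommendation is to take the largest variables as basic at every iteration [2]. Following [7], we call this rule *Wolfe's criterion*.

The reduced gradient method goes back to Wolfe [17]. He later showed that its original direction may *jam*, that is, produce a sequence converging to a nonstationary point [18]. His example involves no basis change, and its objective has unbounded second derivatives near the limit. Continuous modifications of the direction restore global convergence when the bases are suitably chosen [2], and Mokhtar-Kharroubi [14] showed that some condition on the bases is needed.

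El Maghri and Elboulqe extended the method to multicriteria problems under the name of reduced Jacobian method (RJM) [6]. Their framework in [8] includes Wolfe's original direction, although their convergence theorem does not cover it. In [7], extending a scheme of Wang [16], they introduced the variant FC-RJM. They proved that its bounded sequences converge for quasiconvex criteria, under nondegeneracy assumptions and provided that the basis changes only finitely many times. This leads us to ask what happens when Wolfe's criterion keeps changing the basis, whether this situation is exceptional, and whether it can be recognized.

We give three answers. In all of them, the criterion is applied at every iteration and the arithmetic is exact.

- With Wolfe's original direction, jamming occurs on an **open set of linear programs and starting points**, for **every** choice of steplengths (Theorem 4.1). The matrix, the cost and the starting point may all be perturbed. The cost may also be replaced by several nonlinear criteria with nearby gradients.
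- With this direction and exact line search, the method simulates a universal computer on a fixed linear program. Convergence to an optimum and finiteness of the number of basis changes are therefore **undecidable** (Theorem 4.2).
- FC-RJM can **diverge** for two $C^1$ pseudoconvex criteria. Thus the finiteness hypothesis in [7, Theorem 4.2(i)] cannot be removed (Theorem 4.3).

The first two results contrast with what is known for the simplex method. That method may take exponentially many steps [11] and can perform hard computations along the way [5, 9]. However, it terminates on nondegenerate programs, and one of its variants has polynomial smoothed complexity [15]. Convergence to a nonoptimal point of a linear program was found by Mascarenhas [12] for long-step affine scaling, on a degenerate instance. We know of no earlier stable failure or undecidability result for the reduced gradient method on linear programs.

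Two ideas are borrowed from other settings. Redundant constraints were used by Deza et al. [4] to steer the central path. Simulation of machines by piecewise constant motions, and the storage of counters as powers of $1/2$, come from the theory of hybrid systems [1, 10]. Divergence examples for other descent methods can be found in [3].

## 2 Outline of the reduced schemes

Let $F=(f_1,\dots,f_r)$ be a $C^1$ mapping, and let $S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. We consider

$$(MOP)\qquad \underset{x\in S}{\text{Min}}\ F(x).$$

A point of $S$ is *Pareto KKT-stationary* iff no feasible direction $d$ satisfies $JF(x)d<0$. For a single linear criterion, this means optimality.

A *basis* is a set $B$ of $m$ indices such that $A_B$ is invertible, and $N$ denotes its complement. The set $S$ is *nondegenerate* if every $x\in S$ has a basis with $x_B>0$. The *reduced Jacobian* is

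$$U_N(x)=JF_N(x)-JF_B(x)A_B^{-1}A_N .$$

A nonbasic direction $d_N$ is always completed by $d_B=-A_B^{-1}A_Nd_N$, so that $Ad=0$ and $JF(x)d=U_N(x)d_N$. We write $\Lambda$ for the unit simplex of $\mathbb R^r$.

Wolfe's criterion is the following rule, where ties may be broken arbitrarily:

$$(\mathcal W)\qquad\text{choose a basis } B \text{ maximizing } \sum_{i\in B}x_i .$$

It selects the $m$ largest variables whenever they form a basis. If $S$ is nondegenerate, it gives $x_B>0$. Indeed, a zero basic variable could be exchanged for a member of a positive basis, which would increase the sum.

Given $\lambda\in\Lambda$, put $u=U_N(x)^T\lambda$. *Wolfe's original direction* is defined, for $i\in N$, by

$$d_i=\begin{cases}0&\text{if } x_i=0 \text{ and } u_i\ge0,\\ -u_i&\text{else.}\end{cases}\tag{1}$$

In the first case, we say that the component is *truncated*. When $r>1$, the weight $\lambda$ is chosen to minimize $\|d_N\|$, as with the discontinuous weight function of [8, Section 4].

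**Algorithm W:**

1. Choose $x\in S$.
2. Select $B$ by $(\mathcal W)$ and compute $d$ by (1).
3. If $d_N=0$, then STOP. Else choose $t\in\,]0,\bar t\,]$, where $\bar t=\max\{t: x+td\in S\}$.
4. Set $x:=x+td$ and return to Step 2.

We use this algorithm only on nondegenerate polytopes, so that $0<\bar t<\infty$. A step is *full* if $t=\bar t$. For a single linear criterion $c\cdot x$, one has $c\cdot d=-\|d_N\|^2$. In that case, exact line search gives full steps, and the algorithm stops precisely at optimal points.

The FC-RJM scheme [7] takes instead

$$d_i=\lfloor x_i-u_i\rfloor_+-x_i,\qquad \lambda\in\operatorname*{argmin}_{\Lambda}\ \frac12\sum_{i\in N}\lfloor x_i-u_i\rfloor_+^2+x_N\cdot u,\tag{2}$$

where $\lfloor s\rfloor_+=\max\{s,0\}$. Its steplength is the largest feasible $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$F(x+td)<F(x)+\beta t\,U_N(x)d_N,\tag{3}$$

for a fixed $\beta\in\,]0,1[$.

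The next elementary fact shows that the failures on linear programs proved below are caused by the repeated use of $(\mathcal W)$.

**Proposition 2.1** *Consider a linear program on a nondegenerate polytope. Modify Algorithm W so that, after the first iteration, $(\mathcal W)$ is invoked only when a basic variable vanishes. Then, with full steps, it stops at an optimum after finitely many iterations.*

*Proof* Only finitely many directions can occur, so $c\cdot d\le-\delta\|d\|$ for some $\delta>0$. An infinite sequence of iterates would thus have finite length and a limit $x^*$. Near $x^*$, the exchange argument above shows that $(\mathcal W)$ selects only variables that are positive at $x^*$. Hence the basis is eventually constant, and so is $u$. Each further step sends to zero a nonbasic variable with $u_i>0$, which then stays at zero. This can happen at most $n-m$ times, a contradiction. □

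## 3 The model program

Let $\ell_1,\dots,\ell_\nu$ be affine functions on $\mathbb R^p$, with gradients $g_1,\dots,g_\nu$. In the variables $x=(\xi,a,y,z)\in\mathbb R^p\times\mathbb R^\nu\times\mathbb R\times\mathbb R$, consider

$$(LP)\qquad \text{Min } z\quad\text{subject to}\quad
\begin{cases}\sum_i\xi_i+y+z=12,\\ a_j=2+\gamma\,(z-\ell_j(\xi))\quad(j=1,\dots,\nu),\\ x\ge0.\end{cases}$$

The rational number $\gamma>0$ is chosen so small that $\gamma^{-2}>p/4$ and $\gamma|z-\ell_j(\xi)|<1$ for all $j$, on the simplex defined by the first equation and $\xi,y,z\ge0$.

Thus $1<a_j<3$ on $S$, and $S$ is an affine copy of this simplex. It is nondegenerate, because the $a_j$ form a basis together with any other variable. Here $m=\nu+1$, and the optimal points are those with $z=0$.

The following lemma says that Algorithm W, read in the variables $\xi$, is a subgradient method for $\max_j\ell_j$ whose steps are limited by the boundary of the orthant.

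**Lemma 3.1** *Let $x\in S$ satisfy $\xi_i\le1$ for all $i$, and $y,z\ge3$. Then:*

(i) *The nonbasic variables selected by $(\mathcal W)$ are $\xi$ and one $a_j$, where $j$ maximizes $\ell_j(\xi)$. We call $j$ the* mode.

(ii) *The vector $d_\xi$ is $-g_j$, truncated as in (1). Moreover, $d_z=-\gamma^{-2}-\|d_\xi\|^2$ and $d_y>0$.*

(iii) *If $d_\xi\ge0$, the full step leads to an optimal point.*

*Proof* (i) The $m$ largest variables are $y$, $z$ and all the components of $a$ except a smallest one, say $a_j$. They form a basis, since $(\xi,a_j)$ determines

$$z=(a_j-2)/\gamma+\ell_j(\xi),\tag{4}$$

and then all the other variables. Clearly, $a_j$ is smallest iff $\ell_j(\xi)$ is largest.

(ii) By (4), the reduced gradient is $(g_j,1/\gamma)$. This gives $d_\xi$ and $d_z$. The first constraint then gives

$$d_y=\gamma^{-2}+\sum_i\big(d_{\xi_i}^2-d_{\xi_i}\big)\ge\gamma^{-2}-p/4>0 .$$

(iii) The $a_j$ never vanish on $S$, so only $z$ can limit the step. □

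## 4 Convergence analysis

### 4.1 Stable jamming

**Theorem 4.1** *Let $m=4$ and $n=457$. There exist nonempty open sets $\mathcal A\subset\mathbb R^{m\times n}$ and $\mathcal X\subset\,]0,\infty[^n$, and an open ball $\mathcal C\subset\mathbb R^n$, with the following properties. Let $A\in\mathcal A$, $x^0\in\mathcal X$ and $b=Ax^0$. Let $f_1,\dots,f_r$ be $C^1$ criteria whose gradients on $S$ lie in $\mathcal C$, for instance a single linear criterion with cost vector in $\mathcal C$. Then:*

(i) *$S$ is a nondegenerate polytope, and any $m$ columns of $A$ form a basis.*

(ii) *For every choice of steplengths $t_k\in\,]0,\bar t_k]$, Algorithm W started at $x^0$ generates an infinite sequence converging to a point that is not Pareto KKT-stationary.*

(iii) *If the steps are full, the number of basis changes is infinite.*

The proof uses three modes and a family of small variables, called *clocks*. When the mode changes, the preceding step has raised a clock that lasts longer than the new mode can. Clocks with intermediate speeds then force the steps to be short. Short steps in turn keep three variables nearly tied, so the process continues on a smaller scale.

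*Proof* **Construction.** Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors with sum zero. Thus $\omega_i\cdot\omega_j=-\frac12$ for $i\ne j$, and $\sum_\mu\omega_\mu\omega_\mu^T=\frac32I$. Put $\varepsilon=10^{-3}$ and $\eta=10^{-4}$.

There are $450$ clocks, indexed by $w=(i,j,\theta)$ with $i\ne j$ in $\{1,2,3\}$ and $\theta\in\{\frac1{75},\frac2{75},\dots,1\}$. Denoting by $h$ the remaining index, define their nominal speeds by

$$v_w(i)=-1+4\theta,\qquad v_w(j)=-1,\qquad v_w(h)=-1-4\theta .$$

Take $\xi=(\zeta,(\xi_w)_w)$ with $\zeta\in\mathbb R^2$, put $\bar\zeta=(\frac12,\frac12)$, and set

$$\ell_\mu(\xi)=\omega_\mu\cdot(\zeta-\bar\zeta)-\eta\sum_wv_w(\mu)\,\xi_w\qquad(\mu=1,2,3).$$

The resulting program $(LP)$ has $4$ equations and $457$ variables. Let $\bar A$ and $\bar c$ be its matrix and cost. Let $\bar x$ be its feasible point with $\zeta=\bar\zeta$, $\xi_w=0$, $y=6$ and $z=5$.

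Define on all of $\mathbb R^n$ the linear maps

$$\chi_w(x)=\frac{\xi_w}{\eta},\qquad \sigma(x)=-\frac2{3\gamma}\sum_\mu a_\mu\omega_\mu .$$

We have $\gamma\,\omega_\mu\cdot\sigma=\frac13(a_1+a_2+a_3)-a_\mu$. Hence $a_\mu$ is smallest iff $\omega_\mu\cdot\sigma$ is largest.

For the data $(\bar A,\bar c)$ in mode $\mu$, Lemma 3.1 gives $d_\zeta=-\omega_\mu$ and $d_{\xi_w}\in\{\eta v_w(\mu),0\}$ near $\bar x$. Since $|v_w|\le5$, whichever clocks are truncated, we get

$$\|\sigma(d)+\omega_\mu\|\le\tfrac23\cdot3\cdot450\cdot25\,\eta^2<\varepsilon,\qquad \bar c\cdot d\le-\gamma^{-2}.$$

For each mode and each set of truncated clocks, $d$ depends continuously on $A$ and on $JF(x)^T\lambda$. There are finitely many such cases. We can therefore choose a closed ball $\mathcal B$ of radius $\rho>0$ around $\bar x$, open balls $\mathcal A$ around $\bar A$ and $\mathcal C$ around $\bar c$, and a constant $M$, such that the following holds at every feasible $x\in\mathcal B$, for all $A\in\mathcal A$ and all gradients in $\mathcal C$:

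(a) All variables other than the clocks are positive. The nonbasic variables selected by $(\mathcal W)$ are $\xi$ and one $a_\mu$, where $\mu$ maximizes $\omega_\mu\cdot\sigma(x)$.

(b) $\|d\|\le M$, $JF(x)d<0$ and $\|\sigma(d)+\omega_\mu\|\le\varepsilon$.

(c) $\chi_w(d)\ge v_w(\mu)-\varepsilon$ for every clock, and $\chi_w(d)\le v_w(\mu)+\varepsilon$ for every clock that is not truncated.

Choose $T>0$ with $MT<\rho/2$, and put $R_0=T/40$. Let $\mathcal X$ be the open set of positive vectors satisfying

$$\|x^0-\bar x\|<\frac\rho2,\qquad\|\sigma(x^0)\|<\frac{R_0}{100},\qquad\frac{R_0}{20}<\chi_w(x^0)<\frac{R_0}{10}\quad(\forall w).\tag{5}$$

It is nonempty for small $T$, as one sees by changing only the clocks of $\bar x$.

(i) The system $\bar Ad=0$, $d\ge0$, $\sum_id_i=1$ has no solution. By compactness, the same is true for nearby matrices, so $S$ is bounded when $\mathcal A$ is small. The $4\times4$ minors of $[A\ \ Ax^0]$ are nonzero polynomials in $(A,x^0)$. Replace $\mathcal A$ and $\mathcal X$ by nonempty open subsets on whose product none of them vanishes. Then any four columns form a basis, and every feasible point has at least four positive components.

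(ii) Write $\sigma^k=\sigma(x^k)$, $\chi^k_w=\chi_w(x^k)$ and

$$T_k=\sum_{l<k}t_l,\qquad R_k=\frac{T-T_k}{40}.$$

We prove by induction that

$$t_k\le R_k\qquad(\forall k).\tag{6}$$

Assume that $t_l\le R_l$ for all $l<k$. Then $R_{l+1}=R_l-t_l/40\ge\frac{39}{40}R_l>0$. Thus $T_k<T$, and $x^0,\dots,x^k$ lie in $\mathcal B$ by (b) and (5).

*Step 1: $\|\sigma^l\|\le3R_l$ for all $l\le k$.* This holds for $l=0$. Suppose it holds for some $l<k$. Let $\mu$ be the mode at $x^l$, and put $s=\|\sigma^l\|$ and $t=t_l$. By (a), $\omega_\mu\cdot\sigma^l\ge s/2$, so

$$\|\sigma^l-t\omega_\mu\|^2\le s^2-st+t^2 .$$

If $t\le s/2$, the right side is at most $(s-t/4)^2$, and (b) gives

$$\|\sigma^{l+1}\|\le3R_l-(\tfrac14-\varepsilon)t\le3R_{l+1}.$$

Otherwise it is at most $3t^2$, and $\|\sigma^{l+1}\|\le2t\le2R_l\le3R_{l+1}$.

*Step 2: if $j$ is the mode at $x^k$, then $\chi^k_{(i,j,1)}>0$ for some $i\neq j$.* Let $l\le k$ be the first index of the current uninterrupted run of mode $j$, and put $\tau=T_k-T_l$.

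Suppose first that $l>0$, and let $i$ be the mode at $x^{l-1}$. By (a), the quantity $(\omega_j-\omega_i)\cdot\sigma$ is nonpositive at $x^{l-1}$ and nonnegative at $x^k$. By (b), it follows that

$$0\le(\tfrac32+2\varepsilon)\,t_{l-1}-(\tfrac32-2\varepsilon)\,\tau .$$

Hence $\tau\le2t_{l-1}$, and (c) gives

$$\chi^k_{(i,j,1)}\ge(3-\varepsilon)t_{l-1}-(1+\varepsilon)\tau>0 .$$

If $l=0$, take any $i\ne j$. The same argument gives $0\le\sqrt3\,\|\sigma^0\|-(\frac32-2\varepsilon)\tau$, so $\tau\le R_0/50$. Then $\chi^k_{(i,j,1)}\ge R_0/20-(1+\varepsilon)\tau>0$.

*Step 3: some decreasing clock is positive and small.* Fix $i,j$ as in Step 2, and write $\chi_\theta$ for $\chi_{(i,j,\theta)}$. Let $\theta$ be the smallest parameter with $\chi^k_\theta>0$. Now let $l$ be the last index before $k$ with $\chi^l_\theta=0$, or $l=0$ if there is none. In both cases $\chi^l_\theta\le R_l/10$, and this clock is not truncated at iterations $l,\dots,k-1$.

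Let $\tau_\mu$ be the sum of the steplengths taken in mode $\mu$ during these iterations. Put $\tau=\tau_1+\tau_2+\tau_3$ and $D=\tau_i-\tau_h$, so that $R_l=R_k+\tau/40$. By (c),

$$0<\chi^k_\theta\le\frac{R_l}{10}-\tau+4\theta D+\varepsilon\tau .\tag{7}$$

If $\theta>\frac1{75}$, the clock with parameter $\theta-\frac1{75}$ is nonnegative at $x^l$ and zero at $x^k$. The lower bound in (c) then gives

$$0\ge-\tau+4\big(\theta-\tfrac1{75}\big)D-\varepsilon\tau .\tag{8}$$

This inequality is trivially true for $\theta=\frac1{75}$.

On the other hand, $\sigma^l-\sigma^k$ differs from $\sum_\mu\tau_\mu\omega_\mu$ by a vector of norm at most $\varepsilon\tau$. Taking the inner product with $\omega_i-\omega_h$ and using Step 1, we obtain

$$|D|\le\frac2{\sqrt3}\,(3R_l+3R_k+\varepsilon\tau)\le7R_k+\frac\tau{10}.$$

Substitution in (7) yields $0<28.1R_k-0.59\,\tau$. Consequently,

$$\tau\le50R_k,\qquad|D|\le12R_k,\qquad R_l\le2.25R_k .$$

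Combining (7) and (8), we conclude that

$$\chi^k_\theta\le\frac{R_l}{10}+\frac{4|D|}{75}+2\varepsilon\tau\le(0.225+0.64+0.1)R_k=0.965\,R_k .$$

This clock is positive at $x^k$, so it is not truncated there. In mode $j$, it decreases with speed at least $1-\varepsilon$. Feasibility therefore forces

$$t_k\le\bar t_k\le\frac{0.965\,R_k}{1-\varepsilon}\le R_k ,$$

which proves (6).

All the iterates thus lie in $\mathcal B$, where $d\neq0$, and $\sum_k\|x^{k+1}-x^k\|\le MT$. The sequence is infinite and converges to a point of $\mathcal B\cap S$. By (b), this point has a feasible descent direction common to all the criteria.

(iii) By (a), each full step sends a positive clock to zero. Since $|v_w(\mu)|\ge\frac1{75}>\varepsilon$, this clock stays at zero as long as the mode is unchanged. Hence the same basis cannot be used for more than $450$ consecutive steps. □

**Remark 4.1** In these dimensions, draw $(A,c,x^0)$ from any distribution with a positive density on $\mathbb R^{m\times n}\times\mathbb R^n\times\,]0,\infty[^n$, and set $b=Ax^0$. Then Algorithm W fails with positive probability, whatever the line search. In particular, no genericity assumption on the data can guarantee its convergence to an optimum. We do not claim that this probability is large, or that the dimensions are minimal.

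### 4.2 Undecidability

A *two-counter machine* has finitely many states and two counters $k_1,k_2\in\mathbb N$. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. We use Minsky's theorem [13, Chapter 14]: *there is a fixed two-counter machine for which no algorithm decides, from the initial counters, whether it halts.*

**Theorem 4.2** *There exist a linear program with integer data on a nondegenerate polytope, and a computable family of rational feasible starting points indexed by $\mathbb N^2$, with the following property. From each of these points, Algorithm W with full steps does exactly one of the following:*

(i) *it stops at an optimal point after finitely many iterations;*

(ii) *it changes the basis at every iteration and converges to a nonoptimal point.*

*No algorithm decides which case occurs. Moreover, no computable function of the bit length of $x^0$ bounds the number of iterations in case* (i).

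*Proof* **The machine.** Start from Minsky's machine. We may suppose that every nonhalting state $q$ tests a counter $i(q)$ and has two transitions, one for each outcome. For an increment, the two transitions have the same effect. Record in the state the parity of time and the outcome of the last test. Each state then has a sign $s_q=\pm1$ that is reversed by every transition, and the two transitions from $q$ lead to distinct states, both different from $q$.

**The encoding.** Introduce three variables $\xi_{q,0},\xi_{q,1},\xi_{q,2}$ for each state. Put $\alpha_1=6$, $\alpha_2=3$ and $\eta=10^{-3}$. The configuration $(q,k_1,k_2)$ is represented at scale $h>0$ by

$$\xi_{q,0}=10h,\qquad\xi_{q,j}=(\alpha_j+s_q2^{-k_j})\,h\quad(j=1,2),\tag{9}$$

all the other components of $\xi$ being zero.

Let $e$ be a transition from $q$ to $q'$, and let $i=i(q)$. Let $\kappa_{e,j}\in\{\frac12,1,2\}$ be the factor by which $e$ multiplies $2^{-k_j}$. Set $\delta_e=s_q$ if $e$ corresponds to the outcome $k_i=0$, and $\delta_e=-s_q$ otherwise. Define

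$$\theta_q=\frac{\alpha_i+\frac34s_q}{10},\qquad\tau_e=\frac{10}{1-\eta\delta_e\theta_q},\qquad
\alpha_{e,j}=\begin{cases}\alpha_j-\eta\delta_e\tau_e&\text{if } j=i,\\ \alpha_j&\text{else,}\end{cases}$$

$$\mu_{e,0}=\frac{10}{\tau_e},\qquad\mu_{e,j}=\frac{\alpha_j+\kappa_{e,j}\alpha_{e,j}}{\tau_e}\quad(j=1,2).$$

These rational constants satisfy

$$0<\theta_q<1,\qquad|\tau_e-10|<0.01,\qquad|\alpha_{e,j}-\alpha_j|<0.02,\qquad0<\mu_{e,j}<2 .$$

Associate with $e$ the three linear forms

$$\ell_{e,0}=\xi_{q,0}+\eta\delta_e\,(\xi_{q,i}-\theta_q\xi_{q,0})-\eta\sum_{j=0}^2\mu_{e,j}\,\xi_{q',j},$$

$$\ell_{e,j}=\xi_{q,j}+\eta\kappa_{e,j}\,\xi_{q',j}\qquad(j=1,2).$$

With each halting state $q$, associate the three forms $\xi_{q,0}$, $\xi_{q,1}$ and $\xi_{q,2}$. Our program is $(LP)$ for this finite list of forms. Clearing denominators in its equations gives integer data and does not affect the algorithm.

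Call the first term of each form its *source*. Every component of $\xi$ is the source of some form. The remaining terms of a form have coefficients of total absolute value at most $8\eta$. Hence:

$(\ast)$ *If all components of $\xi$ lie in $[0,10h]$ and one of them exceeds all the others by at least $h/2$, then it is the source of every maximal form.*

**One transition in three iterations.** Suppose that $\xi$ is given by (9) with $q$ nonhalting. Let $e$ be the transition that the machine takes, leading to $(q',k_1',k_2')$, and let $e'$ be the other transition from $q$. We apply Lemma 3.1, whose hypotheses are verified at the end of the proof.

At the first iteration, $(\ast)$ leaves only $\ell_{e,0}$ and $\ell_{e',0}$ as candidates. The variables of both successor states are zero, so

$$\ell_{e,0}-\ell_{e',0}=2\eta\,\delta_es_q\big(2^{-k_i}-\tfrac34\big)h>0 .$$

The method therefore follows $-\nabla\ell_{e,0}$. The only component to reach zero is $\xi_{q,0}$, at $t=\tau_eh$. The nonzero components are now

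$$\xi_{q,j}=(\alpha_{e,j}+s_q2^{-k_j})h,\qquad\xi_{q',0}=10\eta h,\qquad\xi_{q',j}=(\alpha_j+\kappa_{e,j}\alpha_{e,j})\eta h\qquad(j=1,2).$$

Here $\xi_{q,1}\in[4.98h,7.02h]$, $\xi_{q,2}\in[1.98h,4.02h]$, and the others are below $0.03h$.

At the second iteration, $(\ast)$ leaves only $\ell_{e,1}$ and $\ell_{e',1}$. The first is larger, because $\xi_{q',1}>0$ while the variables of the other successor state vanish. A step $t=\xi_{q,1}$ sends $\xi_{q,1}$ to zero and lowers $\xi_{q',1}$ to

$$(\alpha_1-s_q\kappa_{e,1}2^{-k_1})\,\eta h=(\alpha_1+s_{q'}2^{-k_1'})\,\eta h .$$

This value is positive, so this step is the full step.

At the third iteration, the same argument applies with $j=2$. We then obtain the representation (9) of $(q',k'_1,k'_2)$ at scale $\eta h$. The three steplengths add up to at most $22h$.

If $q$ is a halting state, $(\ast)$ shows that three iterations successively send $\xi_{q,0},\xi_{q,1},\xi_{q,2}$ to zero. Their steplengths also add up to at most $22h$. We then have $\xi=0$, so $d_\xi\ge0$ in every mode. By Lemma 3.1(iii), the next iterate is optimal.

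**Conclusion.** Fix a rational $h_0>0$ with $23h_0(\gamma^{-2}+2)<1$. Let $\xi^0$ represent the initial configuration at scale $h_0$, put $z^0=5$, and determine $y^0$ and $a^0$ from the constraints.

The steplengths of the simulation add up to at most $22h_0/(1-\eta)<23h_0$, and $\|d_\xi\|^2<2$ throughout. By induction and Lemma 3.1(ii), we have $z\ge4$, $y\ge y^0\ge6$ and $\xi_i\le10h_0<1$ during the whole simulation. Thus the lemma applies, and neither $y$ nor $z$ limits any of these steps.

If the machine halts after $K$ transitions, Algorithm W stops at an optimum after $3K+4$ steps. Otherwise, the mode changes at every iteration, and the iterates converge to a point with $\xi=0$ and $z\ge4$. Deciding between these cases would decide the halting problem. A computable bound on the number of iterations would do the same, since it would bound $K$. □

**Remark 4.2** On this family of starting points, finite termination, convergence to an optimum and finiteness of the number of basis changes are equivalent. Each of these properties is therefore undecidable, although the entire sequence always converges.

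### 4.3 Loss of full convergence

We now turn to FC-RJM. Theorem 4.2(i) of [7] asserts that its entire sequence converges under the following assumptions:

- $F$ is $C^1$ and quasiconvex, and $S$ is nondegenerate;
- the basis property $(\mathcal H)$ holds: a basis that is positive along a subsequence converging to a nonstationary point remains positive at the limit;
- the sequence is bounded;
- the number of basis changes is finite.

**Theorem 4.3** *There exist a nondegenerate polyhedron $S\subset\mathbb R^5$, two $C^1$ pseudoconvex (hence quasiconvex) criteria and a starting point with the following property. For every $\beta\in\,]0,1[$, FC-RJM with $(\mathcal W)$ applied at every iteration generates a bounded sequence that satisfies $(\mathcal H)$ and does not converge.*

*Proof* Define $S$ by $x\ge0$ and

$$-2x_1+x_2-x_3=-2,\qquad x_2-3x_3+x_4-3x_5=-24 .$$

The right-hand side is not a multiple of any column, so $S$ is nondegenerate. Every pair of indices except $\{4,5\}$ is a basis. The solutions of the two equations are

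$$x=(1+z_1,\ \ 4+w+z_2+z_1,\ \ 4+w+z_2-z_1,\ \ 8-w+2z_2-z_1,\ \ 8-w+z_1),$$

with $(z_1,z_2,w)\in\mathbb R^3$. We first prescribe the iterates and then construct criteria $f_j=\varphi_j(z_j)$ that produce them.

**The iterates.** Let $\tau_k=k+k_0$ with $k_0$ large, and put

$$\alpha_1(\tau)=\frac1{\tau\log\tau},\qquad\alpha_2(\tau)=\big(2+\tfrac12\cos\log\log\tau\big)\,\alpha_1(\tau).$$

Define

$$z_j^k=(-1)^k\alpha_j(\tau_k),\qquad D_j^k=\alpha_j(\tau_k)+\alpha_j(\tau_{k+1}),$$

$$w^0=\tfrac12\sin\log\log k_0,\qquad w^{k+1}=w^k+\tfrac12D_2^k-D_1^k .\tag{10}$$

If $g$ is the derivative of $\sin\log\log\tau$, then $w^{k+1}-w^k=\frac14\big(g(\tau_k)+g(\tau_{k+1})\big)$. Comparing the sum with an integral gives, for large $k_0$,

$$\big|w^k-\tfrac12\sin\log\log\tau_k\big|\le\int_{k_0}^\infty|g'|<\tfrac1{10}.$$

So the corresponding sequence $(x^k)$ is bounded and divergent. All its components exceed $\frac12$, which implies $(\mathcal H)$.

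Along this sequence, $x_4,x_5$ exceed $x_2,x_3$, which exceed $x_1$. Moreover, $x_2-x_3=2z_1$ and $x_4-x_5=2(z_2-z_1)$ both have the sign $(-1)^k$. Hence $(\mathcal W)$ gives:

- for even $k$, $N=\{1,3,5\}$, with $z_2=\kappa(x_3+x_5-12)$ and $\kappa=1$;
- for odd $k$, $N=\{1,2,4\}$, with $z_2=\kappa(x_2+x_4-12)$ and $\kappa=\frac13$.

The two reduced gradients are therefore

$$u^1=\varphi_1'(z_1)\,(1,0,0),\qquad u^2=\kappa\varphi_2'(z_2)\,(0,1,1).$$

By (10), the nonbasic part of $d^k:=x^{k+1}-x^k$ is

$$d_N^k=(-1)^{k+1}\Big(D_1^k,\ \frac{D_2^k}{2\kappa},\ \frac{D_2^k}{2\kappa}\Big).$$

Put $\delta_k=\|d^k_N\|^2$. Then $\delta_k=O(\alpha_1(\tau_k)^2)$, which is summable.

**The criteria.** We require

$$\varphi_j(z_j^k)=\sum_{l\ge k}\delta_l,\qquad\varphi_j'(z_j^k)=(-1)^k\frac{\delta_k}{D_j^k}.\tag{11}$$

The prescribed derivatives tend to zero. Also, $-\alpha_j'(\tau)\ge1/(\tau^2\log\tau)$ for $j=1,2$. So the mean slope prescribed between the adjacent nodes $z_j^{k+2}$ and $z_j^k$ has the sign $(-1)^k$ and the absolute value

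$$\frac{\delta_k+\delta_{k+1}}{\alpha_j(\tau_k)-\alpha_j(\tau_{k+2})}=O\Big(\frac1{\log\tau_k}\Big).$$

On this interval, choose $\varphi_j'$ continuous and of strict sign $(-1)^k$, with the prescribed endpoint values and mean. We can keep $|\varphi_j'|$ below twice the largest absolute value of these three numbers, by taking it constant outside short neighborhoods of the endpoints.

Set $\varphi_j(0)=0$, and extend $\varphi_j$ along its tangents beyond the outermost nodes. Then $\varphi_j$ is $C^1$, $\varphi_j'(0)=0$, and $z\varphi_j'(z)>0$ for $z\ne0$. Since $z_j$ is an affine function of $x$, the criterion $f_j$ is pseudoconvex.

**Verification.** By (11), $u^j\cdot d_N^k=-\delta_k$ for $j=1,2$, and $-d_N^k=\lambda_1u^1+\lambda_2u^2$ with $\lambda_1,\lambda_2>0$. Taking the inner product with $-d_N^k$ gives $\lambda_1+\lambda_2=1$. Thus $-d_N^k$ lies on the segment $[u^1,u^2]$ and is orthogonal to it, so it is the point of least norm of this segment.

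For large $k_0$, the entries of $u^1$ and $u^2$ are smaller than $\frac12$ in absolute value. The objective in (2) then equals $\frac12\|x_N\|^2+\frac12\|u\|^2$ on $\Lambda$, and the FC-RJM direction is exactly $d^k$. Finally,

$$f_j(x^k+d^k)=f_j(x^k)-\delta_k<f_j(x^k)-\beta\delta_k\qquad(j=1,2).$$

The feasible step $t=1$ satisfies (3), and the algorithm generates $(x^k)$. □

**Remark 4.3** In this example the basis changes although no variable vanishes. The theorem says nothing about the version of FC-RJM that changes the basis only at degeneracy, nor about criteria with Lipschitz gradients.

## 5 Numerical illustration

The simplest form of jamming can be followed by hand. Take $(LP)$ with $p=\nu=2$, $\gamma=\frac1{20}$ and

$$\ell_1=\xi_1-\tfrac12\xi_2,\qquad\ell_2=\xi_2-\tfrac12\xi_1 .$$

This program has six variables, three equations and optimal value $0$. Start from $\xi^0=(10^{-3},0)$ and $z^0=5$. By Lemma 3.1, each full step empties one component of $\xi$ and gives half of its value to the other. Thus $t_k=2^{-k}10^{-3}$, while $d_z=-401.25$. The values in Table 1 are exact.

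| $k$ | $\xi_1$ | $\xi_2$ | Mode | Cost $z$ |
|---|---|---|---|---|
| 0 | 0.001 | 0 | 1 | 5 |
| 1 | 0 | 0.0005 | 2 | 4.59875 |
| 2 | 0.00025 | 0 | 1 | 4.398125 |
| limit | 0 | 0 | – | 4.1975 |

Table 1: Algorithm W with exact line search.

If the initial basis is kept, as in Proposition 2.1, the second direction has $d_\xi=(0,\frac12)$ and the optimum is reached in two iterations.

## References

[1] E. Asarin, O. Maler, and A. Pnueli, *Reachability analysis of dynamical systems having piecewise-constant derivatives*, Theoretical Computer Science 138 (1995), pp. 35–65.

[2] M.S. Bazaraa, H.D. Sherali, and C.M. Shetty, *Nonlinear Programming: Theory and Algorithms*, 3rd Edition, Wiley, 2006.

[3] J. Bolte, and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Mathematical Programming 195 (2022), pp. 553–603.

[4] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky, *The central path visits all the vertices of the Klee–Minty cube*, Optimization Methods and Software 21 (2006), pp. 851–865.

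[5] Y. Disser, and M. Skutella, *The simplex algorithm is NP-mighty*, ACM Transactions on Algorithms 15 (2019), Article 5.

[6] M. El Maghri, and Y. Elboulqe, *Reduced Jacobian method*, Journal of Optimization Theory and Applications 179 (2018), pp. 917–943.

[7] M. El Maghri, and Y. Elboulqe, *A reduced Jacobian scheme with full convergence for multicriteria optimization*, preprint, May 2022.

[8] M. El Maghri, and Y. Elboulqe, *Generalized reduced Jacobian method*, arXiv:2510.14785, 2025.

[9] J. Fearnley, and R. Savani, *The complexity of the simplex method*, in Proc. 47th ACM Symposium on Theory of Computing (2015), pp. 201–208.

[10] T.A. Henzinger, P.W. Kopke, A. Puri, and P. Varaiya, *What's decidable about hybrid automata?*, Journal of Computer and System Sciences 57 (1998), pp. 94–124.

[11] V. Klee, and G.J. Minty, *How good is the simplex algorithm?*, in Inequalities III, O. Shisha, Ed., Academic Press, 1972, pp. 159–175.

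[12] W.F. Mascarenhas, *The affine scaling algorithm fails for stepsize 0.999*, SIAM Journal on Optimization 7 (1997), pp. 34–46.

[13] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[14] H. Mokhtar-Kharroubi, *Sur la convergence théorique de la méthode du gradient réduit généralisé*, Numerische Mathematik 34 (1980), pp. 73–85.

[15] D.A. Spielman, and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, Journal of the ACM 51 (2004), pp. 385–463.

[16] C.Y. Wang, *Convergence characterizations of both new pivot method and simplified Levitin–Polyak gradient projection method*, Acta Mathematicae Applicatae Sinica 4 (1981), pp. 37–52, in Chinese.

[17] P. Wolfe, *Methods of nonlinear programming*, in Recent Advances in Mathematical Programming, R.L. Graves and P. Wolfe, Eds., McGraw-Hill, 1963.

[18] P. Wolfe, *On the convergence of gradient methods under constraint*, IBM Journal of Research and Development 16 (1972), pp. 407–411.
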